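# Matching the single-task and multi-task oracles on every task, group and contrast in kernel ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-task oracle of kernel ridge regression can be much better or much worse than the single-task oracle, and a gain in averaged risk can hide large losses on individual tasks. We show that one estimator avoids both difficulties, for any kernel, any regression functions and any number of tasks. On every task it matches the single-task oracle. On every group of tasks it matches the multi-task oracle of that group. On every linear combination of tasks it matches the ridge oracle tuned for that combination. The inequalities hold simultaneously, with leading constant one. For combinations of $s$ tasks the remainder is $\sigma^2 s/n$ up to logarithms, and this order is optimal. No choice of the task-similarity matrix, even by an oracle, has this property. The result follows from a general aggregation theorem in which each linear smoother is judged by its own quadratic loss.

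## 1. Introduction

When several regression problems are observed together, each can borrow data from the others. The benefit is usually reported as a risk averaged over the problems. A user, however, may care about a single task, a subgroup, or the difference between two tasks. All these users read their answers from the same fitted functions. We ask whether one multi-task fit can serve each of them as well as a ridge regression tuned by an oracle for that user alone.

The conflict between the average and the individual is as old as the subject. The estimator of James and Stein (1961) lowers the total risk, but may greatly increase the risk of one coordinate. Efron and Morris (1972) proposed giving up part of the total gain in order to limit the individual losses.

We work with the multi-task kernel ridge estimator of Evgeniou et al. (2005), in fixed design. Solnon et al. (2012) calibrated its similarity matrix from the data, over finite or jointly diagonalizable sets, for the averaged risk. Solnon (2013) then compared the multi-task and single-task oracles. He found that the first wins when the tasks are close, and can lose by an arbitrary factor when one task is an outlier. He noted that averaged gains carry no guarantee for individual tasks, and asked how to adapt to an unknown task structure. In his decomposition, both estimators apply single-task ridge regression along an orthonormal basis of the space of tasks. This suggests a stronger goal than learning the best basis: matching the ridge oracle in all directions at once.

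For one fixed loss, oracle inequalities with leading constant one are well understood. Leung and Barron (2006) treat projections, Dalalyan and Salmon (2012) and Bellec (2018) treat affine estimators, and Bellec and Yang (2020) treat ridge paths. Any one of our inequalities, taken alone, can be obtained from Bellec's theorem. These methods can also be run task by task, as Blanchard et al. (2024) do for mean vectors. They do not control overlapping groups or contrasts, because separate estimates of $f^1$, $f^2$ and $f^1-f^2$ are incompatible.

Duan and Wang (2023) and Kim (2026) protect against negative transfer at the level of rates, in parametric models. Bickel and Ritov (2003) study estimators that remain good when plugged into many functionals. The statistical result closest to ours is due to Matsuda (2024). His blockwise Efron–Morris estimator is asymptotically minimax over Sobolev ellipsoids for all linear combinations of a fixed number of tasks. It needs blocks with more coefficients than there are tasks. We put no restriction on the number of tasks.

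We borrow three ideas. Weighting each expert according to its own loss is due to Chernov and Vovk (2009), in online prediction. It extends the specialists of Freund et al. (1997), which Tosh and Hsu (2022) use for multi-group learning. Splitting a Gaussian observation by added noise, and averaging sequential weights, are classical devices (Nemirovski, 2000; Catoni, 2004). Extrapolating in the level of added noise is the idea of Cook and Stefanski (1994). Splitting alone gives a factor $1+\varepsilon$ at a price proportional to $1/\varepsilon$, which is too large for a parametric remainder. Our main step reduces this price to $\ln^3(1/\varepsilon)$.

After defining the oracles (Section 2), we decompose the error of a linear smoother along a path that reveals the data gradually (Section 3). This leads to the general aggregation theorem (Section 4) and to our multi-task estimator (Section 5). We then show that its remainder is nearly optimal, and that calibrating a similarity matrix is not enough (Section 6). Finally we return to the configurations studied by Solnon (Section 7). Technical proofs are in the appendices.

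We use the following notation.

- There are $n$ design points and $p\ge2$ tasks, and $(e_j)$ is the canonical basis of $\mathbb R^p$.
- $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ is the operator norm.
- $\|u\|_0$ is the number of nonzero entries of $u$.
- $\preceq$ is the order on symmetric matrices.
- $C$ denotes an absolute constant, which may change between occurrences.

## 2. Kernel ridge regression on groups and contrasts

### 2.1. Model and estimators

We observe $Y=F+\mathcal E\in\mathbb R^{n\times p}$. Column $f^j$ of $F$ contains the values of the $j$th regression function at the design points. The entries of $\mathcal E$ are independent $\mathcal N(0,\sigma^2)$, and $\sigma$ is known. Nothing is assumed about $F$.

Let $K\ne0$ be the kernel matrix. The single-task smoother is
$$H_\lambda=K(K+n\lambda I)^{-1},\qquad \lambda\in[0,\infty],$$
where the two endpoints are defined by continuity.

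Let $S\subset\{1,\dots,p\}$ be a nonempty group of tasks, with data $Y_S$. Write a similarity matrix on $S$ as $M=|S|^{-1}\sum_a\lambda_au_au_a^\top$, where $(u_a)$ is an orthonormal basis of $\mathbb R^S$. The multi-task ridge estimator is then
$$\widehat F_M=\sum_a H_{\lambda_a}Y_Su_au_a^\top. \tag{1}$$
The family $M_{\rm AV}(\lambda,\mu)$ of Solnon (2013) uses $\lambda$ on the constant vector and $\mu$ on its orthogonal complement.

### 2.2. Many oracles for one problem

We call any linear combination $Fu$, $u\in\mathbb R^p$, a contrast. The risks on a contrast and on a group are
$$\mathfrak R_u(\widehat F)=\frac1n\mathbb E\|(\widehat F-F)u\|^2,\qquad \mathfrak R_S(\widehat F)=\frac1{|S|}\sum_{j\in S}\mathfrak R_{e_j}(\widehat F).$$
We consider three kinds of oracle risk.

- $\mathfrak R^\star_{\rm ST}(u)=\inf_\lambda n^{-1}\mathbb E\|H_\lambda Yu-Fu\|^2$ is the single-task oracle risk of a contrast.
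- $\mathfrak R^\star_{\rm MT}(S)$ is the infimum of $\mathfrak R_S(\widehat F_M)$ over the matrices $M_{\rm AV}(\lambda,\mu)$ on $S$.
- $\mathfrak R^\star_r(S)$, for $1\le r\le|S|$, is the infimum over all $M$ having an eigenvalue of multiplicity at least $|S|-r$. For $r=|S|$, every matrix is allowed.

The two quantities compared by Solnon are $\mathfrak R^\star_{\rm MT}(\{1,\dots,p\})$ and $p^{-1}\sum_j\mathfrak R^\star_{\rm ST}(e_j)$.

Each of these oracles extracts a linear feature of the data and smooths it. We therefore study the following general problem. We observe $y\sim\mathcal N(f,\Sigma)$ in $\mathbb R^d$, with $\Sigma$ known and invertible.

**Definition 1.** A *reference family* is a finite or countable family $(Q_k,A_k,L_k)$ in which

- $Q_k$ is a nonzero $d_k\times d$ matrix,
- $A_k$ is a symmetric $d_k\times d_k$ matrix with $0\preceq A_k\preceq I$,
- the numbers $L_k$ satisfy $\sum_ke^{-L_k}\le1$.

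We write
$$r_k=A_kQ_ky-Q_kf,\qquad R_k=\mathbb E\|r_k\|^2,\qquad \sigma_k^2=\|Q_k\Sigma Q_k^\top\|_{\rm op}.$$

We seek one $\widehat f$ such that $Q_k\widehat f$ has risk at most about $R_k$, for every $k$. No relation between different members of the family is assumed.

## 3. Decomposition of the risk

Replacing $y$ by $\Sigma^{-1/2}y$ and $Q_k$ by $Q_k\Sigma^{1/2}/\sigma_k$, we may assume that $\Sigma=I$ and $\|Q_k\|_{\rm op}=1$. Until Theorem 1 we also assume that the family is finite and that $\|f\|\le\rho$ for a known $\rho$. Both restrictions will be removed.

### 3.1. Revealing the observation gradually

Draw a standard Brownian bridge $(W_t)$ in $\mathbb R^d$, independent of $y$, and set
$$y_t=ty+W_t,\qquad y^*=\sup_{t\le1}\|y_t\|.$$
Then $y_t-tf$ is a standard Brownian motion, and $y_1=y$. Let $(\mathcal F_t)$ be the filtration of this path. We call a square-integrable quantity *observable at time $t$* if it is a function of $(y_v)_{v\le t}$ that does not involve $f$.

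Given $y_t$, the earlier path is a Brownian bridge whose law does not depend on $f$. The conditional expectation given $y_t$ of an earlier observable quantity is therefore observable.

### 3.2. Conditional error of a smoother

For $t\in[1/2,1]$ and $a\in[0,1]$, put
$$\phi_t(a)=\frac{ta}{1-(1-t)a},$$
$$\Gamma_k(t)=I-(1-t)A_k,\qquad x_k(t)=\frac{Q_ky_t}{t},\qquad b_k(t)=\phi_t(A_k)x_k(t).$$
Note that $tI\preceq\Gamma_k(t)\preceq I$.

**Property 1.** *For $1/2\le v\le t\le1$,*
$$\mathbb E[r_k\mid\mathcal F_t]=\Gamma_k(t)\big(b_k(t)-Q_kf\big),\qquad \mathbb E[x_k(v)\mid y_t]=x_k(t).$$

*Proof.* Since $\mathbb E[y\mid\mathcal F_t]=y_t+(1-t)f$, the first conditional expectation equals $tA_kx_k(t)-\Gamma_k(t)Q_kf$. Now use $\Gamma_k(t)\phi_t(A_k)=tA_k$. The second identity is the mean of a Brownian bridge. ∎

**Remark 1.** The first identity shows that, at time $t$, the vector to compare with $Q_kf$ is $b_k(t)$. The second shows that averaging $b_k(t)$ over the bridge returns $\phi_t(A_k)Q_ky$, which shrinks more than $A_kQ_ky$. The missing part depends on $k$. We have to restore it with one vector common to all $k$.

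## 4. Precise analysis of a simultaneous aggregate

We make two passes, over $I_1=[1/2,1-h)$ and $I_2=[1-h,1)$. Fix a time step $\Delta$ of which $1/2$ and $h$ are multiples. Sums over an interval run over the multiples of $\Delta$ that it contains. Put
$$\theta=\Delta\big(1+144\rho^2(\rho^2+d)\big),\qquad \bar L_k=L_k+\theta .$$

### 4.1. Weights for several losses

**Property 2.** *Let $J$ be $I_1$ or $I_2$. For $t\in J$, let $\mu_k(t)$ be observable at time $t$, with $\|\mu_k(t)\|\le2\rho+3y^*$. There are vectors $g_t\in\mathbb R^d$, observable at time $t$ and of norm at most $\rho$, such that $\epsilon_k(t)=Q_kg_t-\mu_k(t)$ satisfies, for every $k$,*
$$\Delta\sum_{t\in J}\mathbb E\Big[\langle \epsilon_k,\Gamma_k(\mu_k-Q_kf)\rangle+\tfrac34\langle \epsilon_k,\Gamma_k\epsilon_k\rangle\Big]\le2\bar L_k .$$

*Proof.* See Appendix A. The vector $g_t$ is a weighted least-squares fit to the $\mu_k(t)$, and the weights are updated with the next increment of the path. ∎

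### 4.2. First pass: disagreement lowers the risk

Apply Property 2 on $I_1$ with $\mu_k=b_k$, whose norm is at most $2y^*$. Define
$$D_k=\Delta\sum_{t\in I_1}\mathbb E\|\epsilon_k(t)\|^2,\qquad c_k=\frac\Delta2\sum_{t\in I_1}\epsilon_k(t).$$
The number $D_k$ measures how far member $k$ is from the common fit. It may be large. In that case the correction $c_k$ improves this member by a comparable amount.

**Property 3.** *We have $\mathbb E\|c_k\|^2\le D_k/8$ and*
$$\mathbb E\|r_k+c_k\|^2\le R_k+2\bar L_k-D_k/4 .$$

*Proof.* The first bound is the Cauchy–Schwarz inequality, since $I_1$ has length at most $1/2$. By Properties 1 and 2, and because $\Gamma_k\succeq I/2$,
$$2\,\mathbb E\langle c_k,r_k\rangle=\Delta\sum_{t\in I_1}\mathbb E\langle \epsilon_k,\Gamma_k(b_k-Q_kf)\rangle\le2\bar L_k-\tfrac38D_k .$$
Expanding the square gives the claim. ∎

### 4.3. Extrapolation to the true noise level

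**Property 4.** *Let $m\ge1$ be an integer, $h=1/(80(m+1)^3)$ and $\Delta\le2^{-m}$. For every $t\in I_2$ there are numbers $\kappa_t(v)$, $v\in I_1$, such that $\Delta\sum_v\kappa_t(v)^2\le1/100$ and, for all $a\in[0,1]$,*
$$\Big|a-\phi_t(a)-\Delta\sum_{v\in I_1}\kappa_t(v)\phi_v(a)\Big|\le2^{1-m}a(1-a).$$

*Proof.* See Appendix B. ∎

These coefficients do not depend on $a$, so they serve all smoothers at once. For $t\in I_2$, define
$$z_t=\Delta\sum_{v\in I_1}\kappa_t(v)\,\mathbb E[g_v\mid y_t],\qquad \zeta_k(t)=A_kx_k(t)-b_k(t)-Q_kz_t .$$
The vector $z_t$ is observable at time $t$, and $\|z_t\|\le\rho$. It is the common vector announced in Remark 1.

Since $Q_kg_v=b_k(v)+\epsilon_k(v)$, Property 1 gives
$$\zeta_k(t)=\Big[A_k-\phi_t(A_k)-\Delta\sum_v\kappa_t(v)\phi_v(A_k)\Big]x_k(t)-\Delta\sum_v\kappa_t(v)\,\mathbb E[\epsilon_k(v)\mid y_t].$$
The first term has norm at most $2^{1-m}\|A_k(I-A_k)x_k(t)\|$, and
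$$\mathbb E\|A_k(I-A_k)x_k(t)\|^2\le\|(I-A_k)Q_kf\|^2+t^{-1}\|A_kQ_k\|^2\le2R_k .$$
By the Cauchy–Schwarz and Jensen inequalities, the second term has mean square at most $D_k/100$. Hence
$$\mathbb E\|\zeta_k(t)\|^2\le16\cdot4^{-m}R_k+D_k/50. \tag{2}$$

### 4.4. Second pass: the estimator

Apply Property 2 on $I_2$ with
$$\mu_k(t)=A_kx_k(t)+c_k-Q_kz_t=b_k(t)+c_k+\zeta_k(t).$$
The norm condition holds because $\|c_k\|\le\rho+y^*$. Our estimator is
$$\widehat f=\frac\Delta h\sum_{t\in I_2}\mathbb E[g_t+z_t\mid y].$$

**Property 5.** *For every $k$,*
$$\mathbb E\|Q_k(\widehat f-f)\|^2\le(1+128\cdot4^{-m})R_k+\big(2+320(m+1)^3\big)\bar L_k .$$

*Proof.* We have $Q_k(g_t+z_t)=A_kx_k(t)+c_k+\epsilon_k(t)$ and $\mathbb E[x_k(t)\mid y]=Q_ky$. Thus
$$Q_k(\widehat f-f)=\frac\Delta h\sum_{t\in I_2}\mathbb E[r_k+c_k+\epsilon_k(t)\mid y].$$
By Jensen's inequality, the risk is at most the average over $I_2$ of $\mathbb E\|r_k+c_k+\epsilon_k(t)\|^2$. Property 1 gives
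$$\mathbb E[r_k+c_k\mid\mathcal F_t]=\Gamma_k(\mu_k-Q_kf)+\omega_k,\qquad \omega_k=(I-\Gamma_k)c_k-\Gamma_k\zeta_k .$$
Expand the square, then use Property 2 and $\Gamma_k\succeq(1-h)I$. This yields
$$\mathbb E\|Q_k(\widehat f-f)\|^2\le\mathbb E\|r_k+c_k\|^2+\frac{4\bar L_k}h+\frac\Delta h\sum_{t\in I_2}\mathbb E\Big[2\langle \epsilon_k,\omega_k\rangle-\frac{1-3h}2\|\epsilon_k\|^2\Big]. \tag{3}$$

Since $h\le1/6$, the bracket is at most
$$4\|\omega_k\|^2\le8h^2\|c_k\|^2+8\|\zeta_k\|^2 .$$
By Property 3 and (2), its expectation is at most $(h^2+4/25)D_k+128\cdot4^{-m}R_k$. As $h^2+4/25\le1/4$, the term in $D_k$ is absorbed by the gain $-D_k/4$ of Property 3. ∎

### 4.5. Simultaneous oracle inequality

We can now state the general result, for any $\Sigma$ and with no bound on $f$.

**Theorem 1.** *Let $(Q_k,A_k,L_k)$ be a reference family. In each of the following cases, one estimator $\widehat f$ satisfies the inequality for all $f\in\mathbb R^d$ and all $k$.*

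*(i) For any given $\varepsilon\in(0,1/2]$,*
$$\mathbb E\|Q_k(\widehat f-f)\|^2\le(1+\varepsilon)R_k+C\sigma_k^2\ln^3(1/\varepsilon)\,L_k .$$

*(ii) With leading constant one,*
$$\mathbb E\|Q_k(\widehat f-f)\|^2\le R_k+C\sigma_k^2\ln^3(2d)\,(1+L_k).$$

*(iii) If every $A_k$ is an orthogonal projection,*
$$\mathbb E\|Q_k(\widehat f-f)\|^2\le R_k+12\sigma_k^2L_k .$$

*Suppose in addition that the family is finite and that a bound $\rho\ge\|\Sigma^{-1/2}f\|$ is known. Then these inequalities, with $L_k+1$ in place of $L_k$, are attained by randomized estimators using a number of real operations polynomial in the size of the input, $\rho$ and $1/\varepsilon$.*

*Proof.* We first work under the restrictions of Section 3, with $\bar L_k$ in place of $L_k$.

For (i), apply Property 5 with the least $m$ such that $128\cdot4^{-m}\le\varepsilon$.

For (ii), add the members $(Q_k,I)$, and give both versions of member $k$ the length $L_k+\ln2$. The better of the two has risk $R_k'\le\min(R_k,d)$. Apply (i) with $\varepsilon=1/(2d)$, so that $\varepsilon R_k'\le1$.

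For (iii), we have $\phi_t(A_k)=A_k$. Skip the first pass and take $c_k=0$, $z_t=0$ and $h=1/3$. Then $\omega_k=0$, and (3) gives $R_k+12\bar L_k$.

Appendix C removes the restrictions and proves the statement on computation. ∎

**Remark 2.** When all the $Q_k$ are the identity and $\Sigma=\sigma^2I$, part (iii) is the inequality of Leung and Barron (2006), with $12$ instead of $4$. For projections, serving arbitrarily many losses thus costs only a constant factor in the remainder.

## 5. Risk of a multi-task estimator

We now apply Theorem 1 to all the oracles of Section 2.2 together. Put
$$\tau=\frac{C\sigma^2\ln^3(np)}n,\qquad \ell_F=\ln\Big(np+\frac{\|F\|^2}{\sigma^2}\Big).$$

**Theorem 2.** *For every $n$, $p$, $K$ and $\sigma$ there is an estimator $\widehat F$, equivariant under permutations of the tasks, such that all of the following hold for every $F$.*

*(a) For every group $S$,*
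$$\mathfrak R_S(\widehat F)\le\mathfrak R^\star_{\rm MT}(S)+\tau\,\frac{\ln\binom p{|S|}+\ln(np)}{|S|}.$$

*(b) For every $u\in\mathbb R^p$,*
$$\mathfrak R_u(\widehat F)\le\mathfrak R^\star_{\rm ST}(u)+\tau\,\ell_F\,\|u\|_0\,\|u\|^2 .$$

*(c) For every group $S$ and every $1\le r\le|S|$,*
$$\mathfrak R_S(\widehat F)\le\mathfrak R^\star_r(S)+\tau\,\ell_F\,r .$$

*For any $\varepsilon\in(0,1/2]$, the same statement holds with the oracle risks multiplied by $1+\varepsilon$ and with $\ln^3(1/\varepsilon)$ in place of $\ln^3(np)$.*

*Proof.* See Appendix D, where the oracles are discretized into a reference family. ∎

**Remark 3.** The total number of tasks enters the remainders only through logarithms. Part (c) covers the set $\mathcal M$ of all similarity matrices, and charges each matrix only for its $r$ distinguished directions.

**Remark 4.** The family used for Theorem 2 is infinite, and we make no claim about the cost of computing this estimator. One may instead keep a list of polynomial size, such as all tasks, all pairwise differences and the whole group. Given the grid of Appendix D and a bound on $\|F\|/\sigma$ that is polynomial in $np$, Theorem 1 then provides a polynomial-time estimator for that list.

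## 6. Lower bounds

### 6.1. The price of a contrast

A contrast chosen in advance can be estimated with remainder $C\sigma^2/n$ (Bellec and Yang, 2020). Matching all contrasts with one fit costs more, whatever the leading constant.

**Property 6.** *Let $2\le s\le p$ and $\alpha\ge1$. For every kernel matrix $K\neq 0$ and every estimator $\widehat F$, there are a matrix $F$ with $\|F\|\le15\sigma\sqrt\alpha\,np^{3/2}$ and a unit vector $u$ with $\|u\|_0\le s$ such that*
$$\mathfrak R_u(\widehat F)>\alpha\,\mathfrak R^\star_{\rm ST}(u)+\frac{\sigma^2}{50n}\min\Big\{s\ln\frac{ep}s,\ \operatorname{rank}K\Big\}.$$

*Proof.* See Appendix E. ∎

Theorem 2(b) is therefore optimal up to logarithms whenever $s\le\operatorname{rank}K$. For fixed $\varepsilon$, its second version is optimal up to a constant when, for instance, $2\le s\le\sqrt p$, $n\le p^{10}$ and $\operatorname{rank}K\ge s\ln p$.

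### 6.2. Calibrating the similarity matrix is not enough

**Property 7.** *There is $c>0$ with the following property. For $p=2$ and every even $n\ge4$, there are $K$, $F$ with $\|F\|^2\le Cn\sigma^2$, and three unit vectors, such that every similarity matrix $M$ satisfies*
$$\mathfrak R_u(\widehat F_M)\ge\mathfrak R^\star_{\rm ST}(u)+c\sigma^2$$
*for at least one of the three vectors $u$.*

*Proof.* See Appendix F. ∎

Here $M$ may depend on $F$. On the same example, the excess risk in Theorem 2 is $O(\sigma^2\ln^4(n)/n)$ in every unit direction.

## 7. Comparison of multi-task and single-task

In this section $\widehat F$ is the estimator of Theorem 2.

### 7.1. No task loses more than a parametric term

Apply part (a) to the singletons and to the whole group $T=\{1,\dots,p\}$.

**Corollary 1.** *For every $F$ and every task $j$,*
$$\mathfrak R_{e_j}(\widehat F)\le\mathfrak R^\star_{\rm ST}(e_j)+2\tau\ln(np),\qquad \mathfrak R_T(\widehat F)\le\mathfrak R^\star_{\rm MT}(T)+\frac{\tau\ln(np)}p .$$

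### 7.2. Individual gains

Following Solnon (2013), suppose that $K$ has eigenvalues $ni^{-2\beta}$, and let $1<2\delta<4\beta$. Consider a function whose squared coordinates in the eigenbasis of $K$ are $C_1ni^{-2\delta}$, with $C_1>0$.

His Properties 1 and 3 give two facts, with constants depending on $\beta,\delta,C_1,\sigma$. The ridge oracle risk based on the average of $q$ independent copies is $O((nq)^{1/(2\delta)-1})$. For $q=1$ and large $n$, it is at least a constant times $n^{1/(2\delta)-1}$.

**Corollary 2.** *Suppose that the tasks of an unknown group $S$ all equal this function, the other tasks being arbitrary. For large $n$ and every $j\in S$,*
$$\frac{\mathfrak R_{e_j}(\widehat F)}{\mathfrak R^\star_{\rm ST}(e_j)}\le C'\Big(|S|^{1/(2\delta)-1}+n^{-1/(2\delta)}\ln^4(np)\Big),$$
*where $C'$ depends only on $\beta,\delta,C_1,\sigma$.*

*Proof.* By equivariance, all tasks of $S$ have the same risk. Apply Theorem 2(a) with $\mu=\infty$, which smooths their average. The remainder is at most $2\tau\ln(np)$. ∎

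Tasks need not be close in order to gain. The map $u\mapsto\mathfrak R_u(\widehat F)^{1/2}$ is a seminorm, so part (b) gives the following bound.

**Corollary 3.** *For every decomposition $e_j=u_1+\dots+u_q$,*
$$\mathfrak R_{e_j}(\widehat F)^{1/2}\le\sum_{a=1}^q\Big(\mathfrak R^\star_{\rm ST}(u_a)+\tau\ell_F\|u_a\|_0\|u_a\|^2\Big)^{1/2}.$$

**Example 1.** Suppose that $f^1=af^2+\psi$ with $|a|\le1$, and write $e_1=ae_2+(e_1-ae_2)$. The risk of task 1 is at most
$$2a^2\mathfrak R^\star_{\rm ST}(e_2)+2\mathfrak R^\star_{\rm ST}(e_1-ae_2)+10\tau\ell_F .$$
The middle term depends on the signal only through $\psi$. A weak task thus benefits from a strong one, although the estimator knows neither the helpful task nor $a$.

### 7.3. Discussion

In Solnon's "2 points" configuration, the tasks form two equal groups of identical functions. At a fixed distance between the groups, his multi-task oracle gains only a bounded factor as $p$ grows. Corollary 2 applies to each group with a nonzero signal. Its risk ratio tends to zero as soon as $p\to\infty$ and $\ln^4(np)=o(n^{1/(2\delta)})$.

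In his "1 outlier" configuration, the multi-task oracle can be arbitrarily worse than the single-task oracle. With $\widehat F$, each of the $p-1$ identical tasks obtains the gain of Corollary 2. The outlier loses at most the term in Corollary 1, however far away it lies.

## 8. Conclusion

Up to parametric terms and logarithms, the gain of multi-task ridge regression need not come at the expense of any task, group or contrast. One fit attains all their oracle risks. In general this requires leaving the ridge family, and a contrast of $s$ tasks must be charged about $\sigma^2s/n$.

Theorem 1 does not use the multi-task structure. The maps $Q_k$ can also restrict functions to parts of the design or take finite differences, and different members can use different kernels.

Three questions remain open.

- We do not know whether the factor $\ln^3$ is needed for general smoothers. It is absent for projections.
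- We have a polynomial-time algorithm only for lists of polynomial size.
- Our construction needs Gaussian noise of known covariance, whereas Solnon et al. (2012) estimate the covariance.

# Appendices

## A. Proof of Property 2

Start with weights $w_k=e^{-L_k}$. At time $t$, let $\bar w_k=w_k/\sum_lw_l$ and
$$q(g)=\tfrac12\sum_k\bar w_k\langle Q_kg-\mu_k,\Gamma_k(Q_kg-\mu_k)\rangle .$$
Choose $g_t$ with $\|g_t\|\le\rho$ such that
$$\langle\nabla q(g_t),g_t-g\rangle\le\Delta\quad\text{whenever }\|g\|\le\rho. \tag{4}$$
A minimizer of $q$ on the ball satisfies (4). Since $0\preceq\nabla^2q\preceq I$, the Frank–Wolfe algorithm finds such a point in $O(1+\rho^2/\Delta)$ iterations (Jaggi, 2013). We take its first iterate that satisfies (4).

Put $v_k=Q_k^\top\Gamma_k\epsilon_k$, so that $\nabla q(g_t)=\sum_k\bar w_kv_k$. Update the weights by
$$w_k\leftarrow w_k\exp\Big(-\tfrac12\langle v_k,\,y_{t+\Delta}-y_t-\Delta g_t\rangle-\tfrac\Delta8\|v_k\|^2\Big).$$
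Let $X_k=\frac\Delta2\langle v_k,g_t-f\rangle$. Given $\mathcal F_t$, the exponent is Gaussian with mean $X_k-\frac\Delta8\|v_k\|^2$ and variance $\frac\Delta4\|v_k\|^2$. The multiplying factor therefore has conditional mean $e^{X_k}$.

By (4), $\sum_k\bar w_kX_k\le\Delta^2/2$. Also $|X_k|\le\Delta\rho\|\epsilon_k\|$. By Jensen's inequality and Hoeffding's lemma, the conditional expected increase of $\ln\sum_kw_k$ is at most
$$\ln\sum_k\bar w_ke^{X_k}\le\frac{\Delta^2}2\Big(1+\rho^2\max_k\|\epsilon_k\|^2\Big).$$
We have $\|\epsilon_k\|\le3(\rho+y^*)$, and Doob's inequality gives $\mathbb E(y^*)^2\le2\rho^2+8d$. Hence $\mathbb E\max_k\|\epsilon_k\|^2\le144(\rho^2+d)$. There are at most $1/\Delta$ steps, and initially $\sum_kw_k\le1$. The final weights thus satisfy $\mathbb E\ln w_k\le\theta$.

On the other hand, $\|v_k\|^2\le\langle \epsilon_k,\Gamma_k\epsilon_k\rangle$ and $Q_k(g_t-f)=\epsilon_k+\mu_k-Q_kf$. Therefore
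$$X_k-\tfrac\Delta8\|v_k\|^2\ge\frac\Delta2\Big[\langle \epsilon_k,\Gamma_k(\mu_k-Q_kf)\rangle+\tfrac34\langle \epsilon_k,\Gamma_k\epsilon_k\rangle\Big].$$
Summed over $t$, the left side has expectation $\mathbb E\ln w_k+L_k\le\bar L_k$. ∎

## B. Proof of Property 4

Let $\ell=1/2-h\ge0.49$. The orthonormal polynomials on $[1/2,1-h]$ are
$$p_j(v)=\sqrt{(2j+1)/\ell}\;P_j\big(1+2(v-1+h)/\ell\big),$$
where $P_j$ is the Legendre polynomial. Define
$$\widetilde\kappa_t(v)=\sum_{j=0}^m\big(p_j(1)-p_j(t)\big)p_j(v).$$
For every polynomial $P$ of degree at most $m$,
$$\int_{I_1}\widetilde\kappa_tP=P(1)-P(t). \tag{5}$$

We first bound the norm of $\widetilde\kappa_t$. Recall that
$$P_j(1+2x)=\sum_{i=0}^j\frac{(j+i)!}{(j-i)!\,(i!)^2}\,x^i,\qquad \frac{(j+i)!}{(j-i)!}\le\big(j(j+1)\big)^i .$$
For $0\le x\le h/\ell$ and $j\le m$, this gives
$$1\le P_j(1+2x)\le e^{j(j+1)x}\le1+2(m+1)^2h/\ell .$$
Since $\sum_{j\le m}(2j+1)=(m+1)^2$, we obtain
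$$\|\widetilde\kappa_t\|_{L^1(I_1)}\le\|\widetilde\kappa_t\|_{L^2(I_1)}\le2(m+1)^3h\,\ell^{-3/2}\le1/10 .$$
Let $\kappa_t(v)$ be the mean of $\widetilde\kappa_t$ on $[v,v+\Delta]$. The bound on $\Delta\sum_v\kappa_t(v)^2$ follows from Jensen's inequality.

Next, for $v\in[1/2,1]$,
$$\phi_v(a)=a-a(1-a)\sum_{i\ge1}a^{i-1}(1-v)^i .$$
The terms with $i>m$ contribute at most $2^{-m}a(1-a)$, and they vanish at $v=1$. Applying (5) to the other terms gives
$$\Big|a-\phi_t(a)-\int_{I_1}\widetilde\kappa_t(v)\phi_v(a)\,dv\Big|\le1.1\cdot2^{-m}a(1-a).$$
Finally, $|\partial_v\phi_v(a)|\le4a(1-a)$. Replacing the integral by the sum therefore adds at most $0.4\,\Delta\,a(1-a)$. Since $\Delta\le2^{-m}$, the claim follows. ∎

## C. End of the proof of Theorem 1

**Countable families and unbounded signals.** Let $\widehat f_N$ be built from the first $N$ members, with $\rho=N$ and with $\Delta$ so small that $\theta\le1/N$. Project it onto the span $V$ of the ranges of all the $Q_k^\top$. This changes none of the risks.

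Finitely many of these ranges span $V$. The inequalities for those members at $f=0$ show that $(\widehat f_N)$ is bounded in $L^2(\mathcal N(0,I))$. By weak compactness and Mazur's lemma, there are convex combinations $\widetilde f_N$ of $\{\widehat f_{N'}:N'\ge N\}$ that converge in this space. A subsequence converges Lebesgue-almost everywhere, to a function $\widehat f$.

Fix $f$ and $k$. For large $N$, convexity shows that $\widetilde f_N$ satisfies the required inequality with $L_k+1/N$ in place of $L_k$. Fatou's lemma gives the inequality for $\widehat f$.

**Computation.** Choose $\Delta\le2^{-m}$ with $\theta\le1/2$, so that the number of time steps is polynomial. Each step has polynomial cost by Appendix A. Only the conditional expectations remain to be computed.

In $z_t$, replace the conditional expectation by a mean over $B$ runs of the first pass, on fresh Brownian bridges ending at $y_t$. Adjoin this independent randomness to the filtration. We still have $\|z_t\|\le\rho$. The added error is conditionally centered, so the bound (2) increases by at most $\rho^2/B$. The bound in Property 5 then increases by at most $8\rho^2/B$.

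Replace the final expectation given $y$ by a mean over $B$ independent runs of the whole procedure. Each output has norm at most $2\rho$, so this adds at most $4\rho^2/B$. For $B\ge12\rho^2$, these two errors and $\theta$ are covered by replacing $L_k$ with $L_k+1$. ∎

## D. Proof of Theorem 2

By scaling we take $\sigma=1$. Risks in this appendix are not divided by $n$ or by $|S|$.

**A grid of parameters.** Let
$$\Lambda=\{\lambda\in[0,\infty]:p\operatorname{tr}H_\lambda^2\text{ is an integer}\},$$
so that $|\Lambda|\le np+1$. Rounding $\lambda$ down to $\Lambda$ does not increase the bias, and adds at most $1/p$ to the variance in a unit direction. Rounding all the parameters in (1) thus adds at most $1$ to the risk. From now on, all parameters lie in $\Lambda$.

**The reference family.** For a group $S$ of size $s$, and integers $1\le r\le s$ and $l\ge1$, fix a $2^{-l}$-net, in operator norm, of the $s\times r$ matrices with orthonormal columns. By the volume bound, it can be taken with at most $(3\cdot2^l)^{sr}$ elements. We use four kinds of members.

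0. The pair $Q=A=I$, with $L=\ln4$.
1. The restriction to $S$, smoothed by $M_{\rm AV}(\lambda,\mu)$, with $L=\ln\big(4p\binom ps(np+1)^2\big)$.
2. The map $Y\mapsto Yu'$, with $u'$ in a net for $r=1$, smoothed by $H_\lambda$. Its length is
$$L=\ln\big(2^{s+l+2}\,p^s\,(3\cdot2^l)^s\,(np+1)\big).$$
3. The restriction to $S$, smoothed by
$$Y_S\mapsto H_\mu Y_S+\sum_{a\le r}(H_{\lambda_a}-H_\mu)Y_Su'_au_a'^\top,$$
with $(u_1',\dots,u_r')$ in a net. Its length is
$$L=\ln\big(2^{s+r+l+2}\,p^s\,(3\cdot2^l)^{sr}\,(np+1)^{r+1}\big).$$

Each kind contributes at most $1/4$ to $\sum e^{-L}$. All the smoothers are symmetric with spectrum in $[0,1]$, and all $\sigma_k$ equal $1$.

Apply Theorem 1(ii) and put $\chi=\ln^3(np)$. For the last assertion of Theorem 2, apply part (i) instead, put $\chi=\ln^3(1/\varepsilon)$, and carry the factor $1+\varepsilon$ through what follows. Part (a) is immediate from the members of kind 1.

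Given $F$, let $l$ be the least integer with $2^l\ge p(np+\|F\|^2)$. Then $l\le C\ell_F$. At this level, the lengths of kinds 2 and 3 are at most $Cs\ell_F$ and $Csr\ell_F$.

**Part (b).** By homogeneity, let $\|u\|=1$. Let $u'$ be a nearest net point on the support of $u$. The matrix $\mathcal R=\mathbb E(\widehat F-F)^\top(\widehat F-F)$ has trace at most $2np+C\chi$, by the member of kind 0. Therefore
$$|u^\top\mathcal Ru-u'^\top\mathcal Ru'|\le2^{1-l}\operatorname{tr}\mathcal R\le C\chi .$$
The estimators $H_\lambda Yu$ and $H_\lambda Yu'$ have the same variance. Their squared biases differ by at most $2^{1-l}\|F\|^2\le1$. The inequality for the member $(u',\lambda)$ now gives (b).

**Part (c).** Replace the $r$ distinguished eigenvectors of $M$ by a nearest net point. The variance is unchanged, and the smoother moves by at most $2r\,2^{-l}$ in operator norm. Both biases have norm at most $\|F\|$, so their squares differ by at most $4r\,2^{-l}\|F\|^2\le4$. The members of kind 3 give (c).

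**Equivariance.** The list of inequalities (a)–(c) is invariant under relabeling of the tasks, and the risks are convex. Averaging the estimator over all relabelings preserves the inequalities and makes it equivariant. ∎

## E. Proof of Property 6

Take $\sigma=1$, and write $\varrho=\operatorname{rank}K$. Let
$$q=\min(s-1,\varrho),\qquad b=\min\Big\{\Big\lfloor\frac\varrho q\Big\rfloor,\ 1+\Big\lfloor\log_2\frac{p-1}q\Big\rfloor\Big\},\qquad D=qb .$$
If $b=\lfloor\varrho/q\rfloor$, then $D\ge\varrho/2$. Otherwise $q=s-1\ge s/2$ and $b\ge\max\{1,\log_2(p/s)\}$. In both cases,
$$\Delta_0:=\tfrac1{50}\min\{s\ln(ep/s),\varrho\}\le0.08\,D .$$

Identify $\mathbb R^D$ with a subspace of the range of $K$, and split its coordinates into $q$ blocks of size $b$. For each block, list the $2^{b-1}$ sign patterns supported on it, up to a global sign. There are $q2^{b-1}\le p-1$ such vectors. Adding zero vectors if necessary, call them $x_2,\dots,x_p$. Every $\vartheta\in\{\pm1\}^D$ can be written as $\sum_j\eta_jx_j$, with $q$ nonzero coefficients, each equal to $\pm1$.

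Put $B=10p\sqrt{2\alpha n}$ and
$$F=(\vartheta,Bx_2,\dots,Bx_p),\qquad u=e_1-B^{-1}\sum_{j\ge2}\eta_je_j .$$
Then $\|F\|^2\le225\alpha n^2p^3$, $\|u\|_0\le s$ and $\|u\|^2\le1.01$. Moreover $Fu=0$, so $\mathfrak R^\star_{\rm ST}(u)=0$. Taking $\lambda=0$ shows that $\mathfrak R^\star_{\rm ST}(e_j)\le1$.

Suppose that the conclusion fails for $\widehat F$. Then, for every $\vartheta$,
$$n\mathfrak R_u(\widehat F)\le1.01\,\Delta_0,\qquad n\mathfrak R_{e_j}(\widehat F)\le2\alpha n .$$
By the triangle inequality,
$$\big(\mathbb E\|\widehat Fe_1-\vartheta\|^2\big)^{1/2}\le\sqrt{1.01\,\Delta_0}+\frac{q\sqrt{2\alpha n}}B\le0.285\sqrt D+0.1\le0.385\sqrt D .$$

Now draw $\vartheta$ uniformly. The other columns carry no information about it. Each of its signs is therefore missed with probability at least $\mathbb P(\mathcal N(0,1)>1)>0.158$, and a missed sign costs at least $1$. For some $\vartheta$, the left side thus exceeds $\sqrt{0.158D}>0.397\sqrt D$, a contradiction. ∎

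## F. Proof of Property 7

Take $\sigma=1$ and $n=2q$. Let $K$ have eigenvalues $\gamma_1=1$ and $\gamma_2=2$, each with multiplicity $q\ge2$. Choose $F$ so that its projection on the $i$th eigenspace has Gram matrix $qG_i$, where
$$G_i=\begin{pmatrix}\gamma_i&\eta\xi_i\\\eta\xi_i&2\gamma_i\end{pmatrix},\qquad \xi_1=\frac{36}5,\quad\xi_2=-\frac{225}{16},$$
and $\eta>0$ is a small absolute constant.

On the $i$th eigenspace, a multi-task ridge estimator multiplies the data on the right by a symmetric matrix $B_i$. These matrices satisfy $0\preceq B_1\preceq I$ and $B_2=2B_1(I+B_1)^{-1}$. The risk on $u$ is $\frac12u^\top\mathcal R(B_1)u$, where
$$\mathcal R(B_1)=\sum_{i=1}^2\big[(I-B_i)G_i(I-B_i)+B_i^2\big].$$
This expression does not depend on $n$.

Consider the diagonal choice $I-B_i^\star=\operatorname{diag}(b_i,b_i')$ with
$$(b_1,b_1')=(1/2,1/3),\qquad(b_2,b_2')=(1/3,1/5).$$
It applies the optimal scalar shrinkage to each task on each eigenspace, so it attains both single-task oracle risks. Direct calculation gives
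$$\sum_i\xi_i(b_i^2-b_i'^2)=0,\qquad\sum_i\xi_i(b_ib_i'-b_i^2)=\frac1{40}. \tag{6}$$

**Only $B_1^\star$ matches both tasks.** When $\eta=0$, completing the square shows that
$$\operatorname{tr}\mathcal R(B_1)-\operatorname{tr}\mathcal R(B_1^\star)\ge\|B_1-B_1^\star\|^2 .$$
For general $\eta$, the trace has the additional term $\eta\Psi(B_1)$, where $\Psi=2\sum_i\xi_i\big((I-B_i)^2\big)_{12}$.

The function $\Psi$ is smooth and vanishes on diagonal matrices. By the first identity in (6), it also vanishes on the rotations of $B_1^\star$. Since $B_1^\star$ has distinct eigenvalues, these directions span the symmetric matrices, so $\nabla\Psi(B_1^\star)=0$. Thus $|\Psi(B_1)|\le C\|B_1-B_1^\star\|^2$ on the compact convex set $0\preceq B_1\preceq I$.

For small $\eta$, $B_1^\star$ is therefore the unique minimizer of the trace. Every other choice is strictly worse than the single-task oracle on $e_1$ or on $e_2$.

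**The choice $B_1^\star$ fails on a contrast.** The matrix $B_1=I/2$ applies the same single-task smoother to every contrast. For $u=(1,x)^\top$, the second identity in (6) gives
$$u^\top\big[\mathcal R(B_1^\star)-\mathcal R(I/2)\big]u=\frac{\eta x}{20}+O(x^2),$$
which is positive for a small $x>0$. Fix such an $x$ and normalize $u$.

The largest excess risk over $e_1$, $e_2$ and $u$ is then a continuous, strictly positive function of $B_1$ on a compact set. Its minimum is the required constant $c$. ∎
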